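\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Burgers fluid with several point masses]
{Controllability of a Burgers fluid with several point masses: two boundary controls suffice in large time, one does not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a one-dimensional viscous Burgers fluid carrying $N$ freely moving particles. For every $N$ and all positive masses, we prove that the two boundary velocities steer any state with velocity in $H^1_0$ exactly onto any uncontrolled trajectory, the positions of all particles included, provided that the time is large. The controls can be arbitrarily small. If $N\ge2$ and one endpoint is a fixed wall, this fails whatever the time and the size of the control: every nontrivial motion from rest to rest changes the configuration irreversibly. Inertia is essential, since two controls connect all rest configurations of $N$ massless particles if and only if $N\le3$.
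\end{abstract}

\maketitle

\section{Introduction and main results}

We study the following control problem. A viscous fluid fills the interval $\Omega=(0,L)$ and carries $N\ge1$ particles with masses $m_1,\dots,m_N\ge0$. Their positions form a vector $h(t)$ in
$$
\cH=\{h\in\R^N;\ 0<h_1<\dots<h_N<L\}.
$$
We set $h_0=0$, $h_{N+1}=L$, and denote by $\ell_i=h_{i+1}-h_i$, $0\le i\le N$, the gaps. The velocity $u$ of the fluid satisfies the Burgers equation
\begin{equation}\label{e1}
u_t+uu_x-u_{xx}=0\quad\mbox{in }Q_i=\{0<t<T,\ h_i(t)<x<h_{i+1}(t)\},\quad 0\le i\le N.
\end{equation}
Each particle moves with the fluid and obeys Newton's law:
\begin{equation}\label{e2}
u(t,h_i\pm0)=h_i',\qquad m_ih_i''=u_x(t,h_i+0)-u_x(t,h_i-0),\quad 1\le i\le N.
\end{equation}
The controls are the boundary velocities
\begin{equation}\label{e3}
u(t,0)=g_0(t),\qquad u(t,L)=g_1(t),
\end{equation}
and the initial state is
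\begin{equation}\label{e4}
u(0,\cdot)=u^0,\qquad h(0)=h^0.
\end{equation}

By a {\it solution} we mean a pair $(u,h)$ with $u\in C([0,T];H^1(\Omega))$, $u_t,u_{xx}\in L^2(Q_i)$, $h\in C^1([0,T];\cH)$ and $m_ih_i\in H^2(0,T)$. A solution is {\it free} if $g_0=g_1=0$. For positive masses every state in $H^1_0(\Omega)\times\cH$ generates a unique free solution on $[0,\infty)$, see Theorem \ref{free}. The simplest free solutions are the {\it rest states} $(0,h)$, $h\in\cH$. Given a free solution $(\bar u,\bar h)$, we want to achieve
\begin{equation}\label{e5}
u(T,\cdot)=\bar u(T,\cdot),\qquad h(T)=\bar h(T).
\end{equation}
The first theorem says that two scalar controls do this for any number of particles and for data of any size.

\begin{theorem}\label{T1}
Let $N\ge1$ and $m_1,\dots,m_N>0$. Let $(u^0,h^0)\in H^1_0(\Omega)\times\cH$, let $(\bar u,\bar h)$ be a free solution on $[0,\infty)$, and let $p\in\mathbb N$, $\delta>0$. There exists $T_0$, depending on these data, such that for every $T\ge T_0$ one can find $g_0,g_1\in C_0^\infty(0,T)$ with $\|g_0\|_{C^p}+\|g_1\|_{C^p}\le\delta$ for which problem (\ref{e1})--(\ref{e5}) has a solution.
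\end{theorem}

In particular, the fluid can be stopped with all the particles at prescribed places. As soon as there are two particles, neither control can be removed.

\begin{theorem}\label{T2}
Let $N\ge2$ and $m_1,\dots,m_N\ge0$.

{\rm(a)} Every solution with $g_0=0$ and $u^0=0$ satisfies, for $0\le t\le T$ and $1\le i\le N-1$,
\begin{equation}\label{ratio}
\log\frac{\ell_i(t)}{\ell_{i-1}(t)}\le\log\frac{\ell_i(0)}{\ell_{i-1}(0)}+(m_i+2L)\|u(t,\cdot)\|_{L^\infty(\Omega)}.
\end{equation}

{\rm(b)} If in addition $u(T,\cdot)=0$ and $u\not\equiv0$, then
$$
\frac{\ell_i(T)}{\ell_{i-1}(T)}<\frac{\ell_i(0)}{\ell_{i-1}(0)},\qquad1\le i\le N-1.
$$

{\rm(c)} Let $N=2$ and let $h^0,h^1\in\cH$ be distinct. A solution with $g_0=0$ that leads from $(0,h^0)$ to $(0,h^1)$ in some time exists if and only if $h^1_2/h^1_1<h^0_2/h^0_1$.
\end{theorem}

Thus, with one control, a system that has left a rest state can never return to it. Local controllability of the full state fails at every rest state, and so does approximate controllability in $L^\infty(\Omega)\times\cH$. No restriction is placed on $T$ or on the size of $g_1$. By restricting to a subinterval, parts (a) and (b) therefore also cover a distributed control lying to the right of the particles, as long as they do not reach its support.

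The last theorem shows that the masses and the large time in Theorem \ref{T1} cannot be dropped.

\begin{theorem}\label{T3}
Let $m_1,\dots,m_N\ge0$ and let both controls be available.

{\rm(a)} If at most one of $m_2,\dots,m_{N-1}$ is zero, then every rest state can be steered to every other one in some time.

{\rm(b)} If $m_i=m_{i+1}=0$ for some $i\in\{2,\dots,N-2\}$, then for every solution with $u(0,\cdot)=u(T,\cdot)=0$ the cross-ratio
$$
\frac{(h_{i+1}-h_{i-1})(h_{i+2}-h_i)}{(h_{i+1}-h_i)(h_{i+2}-h_{i-1})}
$$
is not larger at time $T$ than at time $0$. Hence $N$ massless particles can be steered between arbitrary rest states if and only if $N\le3$.

{\rm(c)} Every solution with $u(0,\cdot)=u(T,\cdot)=0$ satisfies $(\ell_i(T)-\ell_i(0))^3\le64LT$ for $1\le i\le N-1$.
\end{theorem}

{\bf Remark.} {\it Theorem \ref{T1} cannot be obtained by linearizing at a rest state. If the linearized system goes from rest to rest, then $\int_0^Tu\,dt$ is an affine function of $x$. So the displacements of the $N$ particles lie in a space of dimension at most two.}

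We do not describe the reachable set for one control and $N\ge3$. Theorem \ref{T3} leaves open the case where several of $m_2,\dots,m_{N-1}$ vanish but no two adjacent ones do.

The model is due to V\'azquez and Zuazua \cite{VZ1}, who showed in \cite{VZ2} that several particles do not collide. For $N=1$, local null controllability was proved by Doubova and Fern\'andez-Cara \cite{DF} with two controls and by Liu, Takahashi and Tucsnak \cite{LTT} with one. Our starting point is the paper of Imanuvilov \cite{Im}. He obtained local controllability of the velocity to non-stationary trajectories, from one side, for semilinear equations with time-dependent coefficients and one mass on a fixed interface. Global results are known for one particle driven by a force \cite{CMRT,RRT}. There the fluid is stopped exactly and an arbitrary position is reached approximately.

The linear heat equation with immobile masses is null controllable from one end: see \cite{HM,BB} for one mass and \cite{AB} for several. Theorem \ref{T2} shows that these one-sided results do not extend to the positions of several particles. To our knowledge, no global controllability theorem was available for more than one moving particle.

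For the Burgers equation without particles, local results on transporting fluid by the flow are due to Horsin \cite{Ho}. Obstructions to controllability were found by Guerrero and Imanuvilov \cite{GI} and by Marbach \cite{Ma}. They concern the velocity, whereas ours concern the positions.

The proof of Theorem \ref{T1} prescribes Cauchy data on the first particle and solves the system in the direction of $x$ in a Gevrey class. This is the flatness method of \cite{LMR}, used for a free boundary in \cite{DPRM}. Cutting off the Cauchy data of a free solution is an idea from \cite{MRR}. We compress the particles slowly into a small cluster, in the spirit of \cite{CT}, and move the cluster back and forth, as in Coron's return method \cite{Co}. The main observation is that, when the cluster has velocity $v$, its $i$-th gap is stretched by the factor $e^{(m_2+\dots+m_i)v}$. These exponentials are linearly independent, and this gives access to every gap separately. Theorems \ref{T2} and \ref{T3} rest on an identity for the Schwarzian derivative of the flow map and on a comparison principle that carries it across the masses.

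{\bf Notations.} A prime denotes the derivative of a function of one variable. A solution is {\it piecewise smooth} if $h\in C^\infty$ and $u\in C^\infty(\overline{Q_i})$ for all $i$. For $0<r\le1$, $\cG_r$ is the space of complex functions $f\in C^\infty[0,1]$ with
$$
\|f\|_r=\sum_{n\ge0}\frac{r^n}{(n!)^{3/2}}\|f^{(n)}\|_{C[0,1]}<\infty.
$$
For $z=(v,\sigma)\in\cG_1^2$ we write $\|z\|=\|v\|_1+\|\sigma\|_1$. By $\cD$ we denote the real functions of Gevrey order $5/4$ with compact support in $(0,1)$. This space lies in $\cG_1$, is invariant under differentiation and is dense in $L^2(0,1)$. We fix $\omega\in\cD$ with $\int_0^1\omega\,dt=1$. All constants may depend on $L$, $N$ and the masses.

\section{Lateral Cauchy problem}

In this section the time interval is $[0,1]$, and we construct solutions with prescribed values of $v=h_1'$ and $\sigma=u_x(\cdot,h_1+0)$. By the Leibniz formula $\cG_r$ is a Banach algebra. Shifting the index of summation and using $\xi^{3/2}e^{-\xi}\le1$, we get
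\begin{equation}\label{der}
\|f'\|_{\tilde r}\le\frac{2\|f\|_r}{(r-\tilde r)^{3/2}}\quad\Big(\frac r2\le\tilde r<r\Big),\qquad
\Big\|\int_{t_*}^tf\Big\|_r\le2\|f\|_r\quad(0\le t_*\le1).
\end{equation}
If $\gamma'=v$, then $u=v(t)+W(t,x-\gamma(t))$ solves the Burgers equation with Cauchy data $(v,\sigma)$ on the curve $x=\gamma(t)$ exactly when
\begin{equation}\label{W}
W_t+WW_y-W_{yy}=-v',\qquad W(t,0)=0,\qquad W_y(t,0)=\sigma.
\end{equation}
Note that (\ref{W}) implies $W_{yy}(t,0)=v'$.

\begin{proposition}\label{layer}
Let $0<r\le1$. If $\eta=\|v\|_r+\|\sigma\|_r$ is sufficiently small, then (\ref{W}) has a solution $W=W[v,\sigma]$ defined for complex $y$ with $|y|\le3L$. It is a holomorphic function of $(v,\sigma,y)$ with values in $\cG_{r/4}$, and $\|W(\cdot,y)\|_{r/4}\le C_r\eta$. It is real for real arguments and vanishes on every time interval on which $v$ and $\sigma$ vanish.
\end{proposition}

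{\bf Proof.} We use the Hopf--Cole substitution. Let
$$
(K\phi)(t,y)=\int_0^y(y-\xi)\Big(\partial_t-\frac{\sigma+v'\xi}{2}\Big)\phi(t,\xi)\,d\xi,\qquad\phi=\sum_{n\ge0}K^n1.
$$
Assume $\eta\le1$ and $|y|\le4L$. The function $K1=-\sigma y^2/4-v'y^3/12$ has norm at most $C\eta|y|^2$ in $\cG_{r/2}$. Divide $[r/4,r/2]$ into $n$ equal parts and use (\ref{der}) on one part for each further application of $K$. This gives
$$
\|K^n1(\cdot,y)\|_{r/4}\le\eta\,C^nn^{3n/2}\frac{|y|^{2n}}{(2n)!},\qquad n\ge1.
$$
So the series converges uniformly, its sum is holomorphic, $\|\phi-1\|_{r/4}\le C\eta$, and
$$
\phi_t=\phi_{yy}+\tfrac12(\sigma+v'y)\phi,\qquad\phi(t,0)=1,\qquad\phi_y(t,0)=0.
$$
For small $\eta$ the function $\psi=-2\log\phi$ is defined in $\cG_{r/4}$ and satisfies $\psi_t=\psi_{yy}-\frac12\psi_y^2-\sigma-v'y$. Hence $W=\psi_y$ solves (\ref{W}). The bound follows from Cauchy's inequality. The last assertion holds because $K$ is real and local in $t$. $\blacksquare$

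We now pass from each particle to the next. Let $z=(v,\sigma)\in\cG_1^2$, $t_*\in\{0,1\}$ and $\ell^*=(\ell_1^*,\dots,\ell^*_{N-1})\in\mathbb C^{N-1}$, where $|\ell_i^*|<2L$. Put $(v_1,\sigma_1)=z$ and $W_i=W[v_i,\sigma_i]$, and define for $1\le i\le N-1$
\begin{equation}\label{rec}
\begin{gathered}
\ell_i'=W_i(t,\ell_i),\qquad\ell_i=\ell_i^*k_i,\qquad k_i(t_*)=1,\\
v_{i+1}=v_i+W_i(t,\ell_i),\qquad\sigma_{i+1}=\partial_yW_i(t,\ell_i)+m_{i+1}v_{i+1}'.
\end{gathered}
\end{equation}
The first equation is understood after division by $\ell_i^*$, so that $k_i$ is defined also for $\ell_i^*=0$. Finally let $W_0=W[v,\sigma-m_1v']$.

\begin{proposition}\label{chain}
There exist $\eta_0,r_0>0$ such that for $\|z\|<\eta_0$ the functions $k_i,v_i,\sigma_i$ and $W_i(\cdot,y)$, $|y|\le3L$, are well defined and holomorphic in $(z,\ell^*)$ with values in $\cG_{r_0}$. The norms of $k_i-1,v_i,\sigma_i,W_i(\cdot,y)$ do not exceed $C\|z\|$, and $\|k_i-1\|_{r_0}\le1/4$.

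Let moreover $z$ be real and let $\ell^*_i$ be the gaps of some $h^*\in\cH$. Set $h_i=h_i^*+\int_{t_*}^tv_i$ and
$$
u=v+W_0(t,x-h_1)\ \mbox{ in }Q_0,\qquad u=v_i+W_i(t,x-h_i)\ \mbox{ in }Q_i,\quad1\le i\le N.
$$
If $h_1>0$ and $h_N<L$ on $[0,1]$, then $(u,h)$ is a piecewise smooth solution of (\ref{e1}), (\ref{e2}). It is at rest on every time interval where $z=0$. With $g_0,g_1$ defined by (\ref{e3}),
\begin{equation}\label{small}
|h(t)-h^*|\le C\|z\|,\qquad\|g_0\|_{C^p}+\|g_1\|_{C^p}\le C_p\|z\|.
\end{equation}
The constants do not depend on $\ell^*$ or $h^*$.
\end{proposition}

{\bf Proof.} Suppose that $(v_i,\sigma_i)$ is holomorphic and of size $O(\|z\|)$ in some $\cG_r^2$. By Proposition \ref{layer}, $W_i=\sum_{n\ge1}c_n(t)y^n$ with $\|c_n\|_{r/4}\le C\|z\|(3L)^{-n}$. The equation for $k_i$ reads
$$
k_i=1+\int_{t_*}^t\sum_{n\ge1}c_n(\ell_i^*)^{n-1}k_i^n.
$$
On the ball $\|k_i-1\|_{r/4}\le1/4$ we have $|\ell_i^*|\,\|k_i\|_{r/4}\le5L/2$. Hence for small $\|z\|$ the right-hand side is a contraction of this ball. Its fixed point is $1+O(\|z\|)$ and is holomorphic, being a uniform limit of iterations. By (\ref{der}), $(v_{i+1},\sigma_{i+1})$ is holomorphic and of size $O(\|z\|)$ in $\cG_{r/8}^2$. Induction proves the first part.

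Equation (\ref{e1}) follows from (\ref{W}), and (\ref{e2}) from (\ref{rec}) and the definition of $W_0$. The particles remain ordered since $k_i\ge3/4$. The other assertions follow from Proposition \ref{layer} and the bounds just proved. $\blacksquare$

We shall use the following case of the unique continuation theorem for parabolic equations \cite{SS}.

\smallskip
(UC) {\it Let $f$ solve $f_t-f_{xx}+c_1f_x+c_0f=0$, with locally bounded coefficients, in the region between two continuous curves $x=\gamma_1(t)$ and $x=\gamma_2(t)$. Suppose that one curve is smooth, that $f$ and the coefficients are smooth up to it, and that $f=f_x=0$ on it. Then $f\equiv0$.}
\smallskip

\begin{proposition}\label{uniq}
Two piecewise smooth solutions of (\ref{e1}), (\ref{e2}) coincide on a time interval if they have the same $h_1'$ and $u_x(\cdot,h_1+0)$ on this interval and the same $h$ at one of its points.
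\end{proposition}

{\bf Proof.} Call the solutions $(u,h)$ and $(\tilde u,\tilde h)$. Clearly $h_1=\tilde h_1$, and $u=\tilde u$ in $Q_0$ by (\ref{e2}) and (UC). Suppose that $h_i=\tilde h_i$ and that the Cauchy data at $h_i+0$ agree. By (UC), $u=\tilde u$ for $h_i\le x\le\min(h_{i+1},\tilde h_{i+1})$. If $i<N$, this gives $|h_{i+1}'-\tilde h_{i+1}'|\le C|h_{i+1}-\tilde h_{i+1}|$, since both velocities are Lipschitz in $x$. So $h_{i+1}=\tilde h_{i+1}$, and by (\ref{e2}) the Cauchy data at $h_{i+1}+0$ agree. $\blacksquare$

\section{Proof of Theorem \ref{T1}}

A solution given by Proposition \ref{chain} with $z\in\cD^2$ will be called a {\it move}. A move is at rest near $t=0$ and $t=1$, so moves can be performed one after another. We may prescribe either its initial configuration ($t_*=0$) or its final one ($t_*=1$). The first particle is displaced by exactly $\int_0^1v\,dt$. To first order, the gaps between the particles are all multiplied by the same factor.

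\begin{proposition}\label{first}
For every move and $1\le i\le N-1$ we have, uniformly in $h^*$,
$$
\log\frac{\ell_i(1)}{\ell_i(0)}=\int_0^1\sigma\,dt+O(\|z\|^2).
$$
\end{proposition}

{\bf Proof.} The functions $v_i$ and $W_i$ vanish at $t=0$ and $t=1$. Integrating (\ref{W}) in $t$ and $y$, we find
$$
\int_0^1\partial_yW_i(t,y)\,dt=\int_0^1\sigma_i\,dt+\frac12\int_0^1W_i^2(t,y)\,dt.
$$
Take $y=\theta\ell_i^*$, where $0\le\theta\le1$. Both $\partial_y^2W_i$ and $\ell_i(t)-\ell_i^*$ are $O(\|z\|)$, so
$$
\int_0^1\partial_yW_i(t,\theta\ell_i(t))\,dt=\int_0^1\sigma_i\,dt+O(\|z\|^2).
$$
For $\theta=1$ the left-hand side equals $\int_0^1\sigma_{i+1}dt$. Its mean over $\theta\in(0,1)$ equals $\int_0^1\ell_i'/\ell_i\,dt$. The claim follows by induction. $\blacksquare$

The next proposition is the main step. Denote by $h[\ell]$ the configuration with $h_1=L/2$ and gaps $\ell=(\ell_1,\dots,\ell_{N-1})$.

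\begin{proposition}\label{cluster}
Let $N\ge2$ and let at most one of $m_2,\dots,m_{N-1}$ be zero. For every compact set $\Lambda\subset(0,\infty)^{N-1}$ and every $\eta>0$ there exist $\ep_0,c>0$ with the following property. If $0<\ep\le\ep_0$, $\lambda\in\Lambda$ and $\max_i|\log(\tilde\lambda_i/\lambda_i)|\le c\ep$, then some move with $\|z\|\le\eta$ leads from $h[\ep\lambda]$ to $h[\ep\tilde\lambda]$.
\end{proposition}

{\bf Proof.} We may assume that $\eta<\eta_0$. By (\ref{small}) we may also take $\eta$ and $\ep_0$ so small that the particles stay inside $\Omega$. Fix $v\in\cD$ with $v\not\equiv0$, $\int_0^1v\,dt=0$ and $\|v\|_1\le\eta/2$. Then $h_1(1)=h_1(0)$ for every $\sigma$. Apply Proposition \ref{chain} with $t_*=0$ and $\ell^*=\ep\lambda$, and put
$$
\mu_1=0,\qquad\mu_i=m_2+\dots+m_i\quad(2\le i\le N-1).
$$
Since $W_i=\sigma_iy+\frac12v_i'y^2+O(y^3)$, formulae (\ref{rec}) give $v_i=v+O(\ep)$ in $\cG_{r_0}$ and
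$$
\frac{k_i'}{k_i}=\sigma_i+\frac12v'\ell_i+O(\ep^2),\qquad
\sigma_{i+1}=\sigma_i+v'\ell_i+m_{i+1}v_{i+1}'+O(\ep^2).
$$
In particular
\begin{equation}\label{k0}
k_i|_{\ep=0}=\exp\Big(\int_0^t\sigma+\mu_iv\Big),
\end{equation}
and for $1\le i\le N-2$
\begin{equation}\label{k1}
\Big(\log\frac{k_{i+1}}{k_i}\Big)'=m_{i+1}v_{i+1}'+\frac\ep2v'(\lambda_ik_i+\lambda_{i+1}k_{i+1})+O(\ep^2).
\end{equation}
The first term on the right has integral exactly zero. Define $F(\ep,\lambda,\sigma)\in\R^{N-1}$ by
$$
F_1=\log k_1(1),\qquad F_{i+1}=\frac1\ep\log\frac{k_{i+1}(1)}{k_i(1)}\quad(1\le i\le N-2).
$$
By Proposition \ref{chain} and (\ref{k0}), $F$ extends analytically to $\ep=0$. By (\ref{k0}) and (\ref{k1}), its value there is
$$
F_1=\int_0^1\sigma\,dt,\qquad F_{i+1}=\frac{\lambda_iq_i+\lambda_{i+1}q_{i+1}}2,\qquad
q_i=\int_0^1\exp\Big(\int_0^t\sigma+\mu_iv\Big)v'\,dt.
$$
For $\sigma=0$ the integrand in $q_i$ is the derivative of a function of $v$. Hence $F(0,\lambda,0)=0$.

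We claim that $D_\sigma F(0,\lambda,0):\cD\to\R^{N-1}$ is onto. In a direction $\sigma=f'$, $f\in\cD$, the derivative of $F_1$ is zero and that of $q_i$ is
$$
\dot q_i=\int_0^1fe^{\mu_iv}v'\,dt.
$$
The functions $e^{\mu v}v'$ with distinct $\mu$ are linearly independent, because $v'\ne0$ on some interval. Since $\cD$ is dense in $L^2(0,1)$, the vectors $\dot q$ fill the space
$$
E=\{\dot q\in\R^{N-1};\ \dot q_i=\dot q_j\mbox{ whenever }\mu_i=\mu_j\}.
$$
By assumption, $E$ is either $\R^{N-1}$ or a hyperplane $\dot q_j=\dot q_{j+1}$. The map $\dot q\mapsto(\lambda_i\dot q_i+\lambda_{i+1}\dot q_{i+1})_{i=1}^{N-2}$ is onto $\R^{N-2}$. Its kernel is spanned by the vector $((-1)^i/\lambda_i)_i$, which lies in no such hyperplane. So its restriction to $E$ is also onto. Together with the direction $\sigma=\omega$, this proves the claim.

The directions used do not depend on $\lambda$, and finitely many of them suffice. Restrict $\sigma$ to their span. By the implicit function theorem and the compactness of $\Lambda$, there exist $\ep_0\in(0,1)$ and $c>0$ such that $F(\ep,\lambda,\sigma)=\xi$ has a solution with $\|\sigma\|_1\le\eta/2$ whenever $0\le\ep\le\ep_0$, $\lambda\in\Lambda$ and $\max|\xi_i|\le2c$. The conditions $k_i(1)=\tilde\lambda_i/\lambda_i$ are of this form. $\blacksquare$

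\begin{proposition}\label{rest}
Let at most one of $m_2,\dots,m_{N-1}$ be zero. For every compact set $\cK\subset\cH$ and every $\eta>0$ there exists $n_0$ such that any $h^0\in\cK$ can be led to any $h^1\in\cK$ by at most $n_0$ moves with $\|z\|\le\eta$.
\end{proposition}

{\bf Proof.} Choose $M$ such that all gaps of the configurations in $\cK$ lie in $[2/M,M/2]$. Let $\Lambda=[1/M,M]^{N-1}$ and fix $\ep=\min(\ep_0,1/4)$. (For $N=1$ take $\ep=1/4$ and omit the last paragraph of the proof.) Starting from $h^0$, perform $n$ times the move with
$$
z=\frac1n\big((L/2-h_1^0)\,\omega,\ (\log\ep)\,\omega\big).
$$
By Proposition \ref{first}, after $sn$ moves, $s\in\{0,1/n,\dots,1\}$, we have
$$
h_1=(1-s)h_1^0+sL/2,\qquad\ell_i=\ep^s\ell_i^0e^{O(1/n)}\quad(1\le i\le N-1).
$$
Since $\ep^s\le1-s+s\ep$, it follows that $h_N\le(1-s)h_N^0+3sL/4+O(1/n)$. So for large $n$, uniformly in $h^0\in\cK$, the particles stay inside $\Omega$ and each of these moves is defined. We arrive at $h[\ep\lambda^0]$ for some $\lambda^0\in\Lambda$.

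Do the same backwards from $h^1$: replace $h_1^0$ by $h_1^1$ and $z$ by $-z$, and take $t_*=1$. We obtain $\lambda^1\in\Lambda$ and $n$ moves that lead from $h[\ep\lambda^1]$ exactly to $h^1$.

Finally, join $\lambda^0$ to $\lambda^1$ by a segment in the coordinates $\log\lambda_i$. It lies in $\Lambda$. Divide it into at most $1+2(\log M)/(c\ep)$ steps of size at most $c\ep$, and apply Proposition \ref{cluster} to each step. $\blacksquare$

{\bf Proof of Theorem \ref{T1}.} Let $(\hat u,\hat h)$ be the free solution with data $(u^0,h^0)$. Set
$$
\hat z_\tau(t)=\big(\hat h_1'(\tau+t),\ \hat u_x(\tau+t,\hat h_1(\tau+t)+0)\big),\qquad0\le t\le1,
$$
and define $\bar z_\tau$ in the same way for the target. By Theorem \ref{free}, both solutions are piecewise smooth for large time, $\|\hat z_\tau\|+\|\bar z_\tau\|\to0$ as $\tau\to\infty$, and $\hat h,\bar h$ stay in a compact subset of $\cH$. Let $\cK\subset\cH$ be a compact neighborhood of this subset. Choose $\eta<\eta_0$ with $C_p\eta\le\delta$, and a real $\chi\in\cG_1$ equal to $1$ near $0$ and to $0$ near $1$.

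Take $\tau$ large and use zero controls on $[0,\tau]$. On $[\tau,\tau+1]$ use the solution of Proposition \ref{chain} with $z=\chi\hat z_\tau$, $t_*=0$ and $h^*=\hat h(\tau)$. By Proposition \ref{uniq} it coincides with $(\hat u,\hat h)$ near $t=\tau$. It ends at rest, and by (\ref{small}) its final configuration lies in $\cK$.

Let $T\ge T_0=\tau+n_0+2$. On $[T-1,T]$ use the solution with $z=(1-\chi)\bar z_{T-1}$, $t_*=1$ and $h^*=\bar h(T)$. If $\tau$ was taken large enough, it starts from a rest configuration in $\cK$. It coincides with $(\bar u,\bar h)$ near $t=T$.

On $[\tau+1,T-1]$ join the two rest states by Proposition \ref{rest}, and stay at rest for the remaining time. The resulting controls are smooth and vanish near $0$ and $T$. They satisfy the required bound by (\ref{small}). $\blacksquare$

\section{Proofs of Theorems \ref{T2} and \ref{T3}}

Let $(u,h)$ be a solution with $u^0=0$, and write $a_i=h_i^0$, $a_0=0$. Define the flow by
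$$
X_t=u(t,X),\qquad X(0,a)=a,
$$
for $a\in[a_1,a_N]$, and for $a\in[0,a_N]$ if $g_0=0$. Then $X(t,a_i)=h_i(t)$. By Proposition \ref{smooth}, $X$ is smooth on each of the corresponding rectangles $[0,T]\times[a_i,a_{i+1}]$. Set
$$
U=X_t,\qquad J=X_a>0,\qquad b=\partial_a\log J,\qquad R=\int_0^tU_a^2(s,a)\,ds.
$$
Along the flow $u_x=\partial_t\log J$ and $U_t=u_{xx}$. Therefore (\ref{e1}), (\ref{e2}) and $u^0=0$ give
\begin{equation}\label{lag}
J_t=U_a,\qquad b_t=JU_t,\qquad J(t,a_i+0)=e^{m_iU(t,a_i)}J(t,a_i-0).
\end{equation}
Since $J_a=bJ$, we have
$$
\partial_t\big(b_a-\tfrac12b^2-JU_a\big)=J_aU_t+JU_{at}-bJU_t-U_a^2-JU_{at}=-U_a^2.
$$
Hence the Schwarzian derivative $b_a-\frac12b^2$ of $X(t,\cdot)$ satisfies, in every gap,
\begin{equation}\label{schw}
b_a-\tfrac12b^2=JU_a-R.
\end{equation}

At a rest time the right-hand side is nonpositive. However, $b$ jumps at the masses, and (\ref{schw}) gives no information on these jumps. We therefore construct a quantity that is monotone in time and equals $b$ at rest.

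Assume from now on, until the proof of Theorem \ref{T3}, that $g_0=0$. Let $G$ be a smooth convex function with bounded derivative such that $G(\xi)=\xi^2/2$ for $|\xi|\le1+\sup|b|$. We define three functions $P,j,\kappa$ of $(t,\alpha,a)$, where $0\le\alpha\le a\le a_N$. On the diagonal $a=\alpha$ we put
\begin{equation}\label{diag}
P=b(t,\alpha),\qquad j=J(t,\alpha),\qquad\kappa=0.
\end{equation}
While $a$ increases through a gap, they solve
\begin{equation}\label{ode}
P_a=G(P)-R(t,a),\qquad j_a=G'(P)j,\qquad\kappa_a=G'(P)\kappa+U_a^2(t,a).
\end{equation}
There is no blow-up because $G'$ is bounded. When $a$ crosses $a_i$, denote by the superscripts $\pm$ the values at $a=a_i\pm0$, and put for $0\le\alpha\le a_i$
\begin{equation}\label{jump}
P^+_\alpha=e^{m_iU(t,\alpha)}P^-_\alpha,\qquad j^+=e^{m_iU(t,\alpha)}j^-,\qquad\kappa^+_\alpha=e^{m_iU(t,\alpha)}\kappa^-_\alpha,
\end{equation}
with $P^+=b(t,a_i+0)$ and $\kappa^+=0$ at $\alpha=a_i$. By (\ref{lag}), these values at $\alpha=a_i$ agree with (\ref{diag}) on the next gap. Thus $P,j,\kappa$ are continuous in $\alpha$, and smooth when $\alpha$ and $a$ are each confined to a closed gap. If $m_i=0$, the crossing changes nothing.

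\begin{proposition}\label{ident}
We have
\begin{equation}\label{dP}
P_\alpha=jU_a(t,\alpha),\qquad P_t=jU_t(t,\alpha)-\kappa.
\end{equation}
\end{proposition}

{\bf Proof.} Let $E_1=P_\alpha-jU_a(t,\alpha)$ and $E_2=P_t-jU_t(t,\alpha)+\kappa$. On the diagonal, (\ref{schw}) gives $P_\alpha=b_a-G(b)+R=JU_a$, and (\ref{lag}) gives $P_t=JU_t$. So $E_1=E_2=0$ there. In a gap, both functions solve $E_a=G'(P)E$, by (\ref{ode}) and $R_t=U_a^2$.

It remains to cross a mass. Suppose $E_1^-=E_2^-=0$, and write $\pi=e^{m_iU(t,\alpha)}$. Then $E_1^+=\pi E_1^-=0$, and
$$
\partial_\alpha E_2^+=\pi\,\partial_\alpha E_2^-+m_i\pi\,\big(U_tP_\alpha^--U_aj^-U_t\big)=0,
$$
where the derivatives of $U$ are taken at $(t,\alpha)$. As $E_2^+$ is continuous in $\alpha$ and vanishes at $\alpha=a_i$, it vanishes identically. $\blacksquare$

Fix $t$ and omit it from the notation. Call a pair $\alpha\le\beta$ {\it admissible} if $U(\beta)=\min_{[\alpha,\beta]}U$.

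\begin{proposition}\label{order}
For every $a$ the following statements hold.

{\rm(i)} $\kappa(\alpha,a)\ge0$ for all $\alpha\le a$.

{\rm(ii)} $P(\alpha,a)\ge b(a)+J(a)\big(\min_{[\alpha,a]}U-U(a)\big)$ for all $\alpha\le a$.

{\rm(iii)} $P(\alpha,a)\ge P(\beta,a)$ and $\kappa(\alpha,a)\ge\kappa(\beta,a)$ for all admissible pairs in $[0,a]$.
\end{proposition}

{\bf Proof.} The statements are trivial for $a=0$. We show that they persist through a gap and through a mass.

{\bf Step 1: a gap.} Suppose that they hold at $a_i+0$, and let $a_i\le a\le a_{i+1}$. Statement (i) follows from (\ref{diag}) and (\ref{ode}). Put $d=(P-b)/J$. By (\ref{schw}), (\ref{ode}), the identity $G'(b)=b$ and the convexity of $G$,
$$
\partial_a(d+U)=\frac{G(P)-G(b)-G'(b)(P-b)}{J}\ge0.
$$
On the other hand, $\min_{[\alpha,a]}U$ does not increase with $a$. Statement (ii) says that $d+U\ge\min_{[\alpha,a]}U$. It holds at $a=\max(\alpha,a_i)$, and hence in the rest of the gap.

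Let $(\alpha,\beta)$ be admissible. Then (iii) holds at $a=\max(\beta,a_i)$. For $\beta\le a_i$ this is our hypothesis. For $\beta>a_i$ it follows from (i), (ii) and (\ref{diag}). The functions $P(\alpha,\cdot)$ and $P(\beta,\cdot)$ solve the same scalar equation, so they remain ordered. Since $G'$ is nondecreasing and $\kappa\ge0$, the difference $\Delta=\kappa(\alpha,\cdot)-\kappa(\beta,\cdot)$ satisfies $\Delta_a\ge G'(P(\alpha,\cdot))\Delta$. So it remains nonnegative.

{\bf Step 2: a mass.} Suppose that the statements hold at $a_i-0$ and that $m=m_i>0$. Let $f$ be $P$ or $\kappa$. Inserting $e^{mU}=\int_{-\infty}^Ume^{mc}dc$ into (\ref{jump}), we get for $\alpha<\beta\le a_i$
\begin{equation}\label{cake}
f^+(\alpha)-f^+(\beta)=\int_\R me^{mc}\sum_{(\alpha',\beta')}\big(f^-(\alpha')-f^-(\beta')\big)\,dc.
\end{equation}
The sum runs over the components $(\alpha',\beta')$ of $\{U>c\}\cap(\alpha,\beta)$. A component with $U(\beta')=c$ is an admissible pair, so its contribution is nonnegative. There is one other component, with $\beta'=\beta$, exactly when $c<U(\beta)$. We call it the last component.

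If $(\alpha,\beta)$ is admissible, so is the last component. This proves (iii) at $a_i+0$.

Now take $\beta=a_i$ and any $\alpha<a_i$. For $f=\kappa$ the last component contributes $\kappa^-(\alpha')\ge0$, which proves (i). For $f=P$, by (ii) at $a_i-0$, it contributes at least
$$
J(a_i-0)\big(\min\nolimits_{[\alpha,a_i]}U-U(a_i)\big).
$$
Integration over $c<U(a_i)$ multiplies this number by $e^{mU(a_i)}$. By (\ref{lag}), we obtain (ii) at $a_i+0$. $\blacksquare$

{\bf Proof of Theorem \ref{T2}.} (a) At any time when $u$ vanishes, (\ref{dP}) gives $P_\alpha=0$, so $P(t,0,a)=b(t,a)$. In particular $P(0,0,a)=0$. Since $U(t,0)=0$, the second identity in (\ref{dP}) yields
\begin{equation}\label{mono}
P(t,0,a)=-\int_0^t\kappa(s,0,a)\,ds\le0.
\end{equation}
By Proposition \ref{order}(ii), $b(t,a)\le2J(t,a)\|u(t,\cdot)\|_{L^\infty}$. Let $a_{i-1}<a<a_i<a'<a_{i+1}$. Integrating from $a$ to $a'$ and adding the jump (\ref{lag}), we find
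$$
J(t,a')\le J(t,a)\exp\big((m_i+2L)\|u(t,\cdot)\|_{L^\infty}\big).
$$
The mean of $J(t,\cdot)$ over $(a_i,a_{i+1})$ is $\ell_i(t)/\ell_i(0)$. Averaging in $a$ and $a'$ gives (\ref{ratio}).

(b) If $u(T,\cdot)=0$, then $J(T,\cdot)$ is continuous by (\ref{lag}). It is nonincreasing because $b(T,a)=P(T,0,a)\le0$. Suppose that the $i$-th ratio is the same at times $0$ and $T$. Then $J(T,\cdot)$ is constant on $[a_{i-1},a_{i+1}]$. By (\ref{mono}), $\kappa(t,0,a)=0$ for all $t$ and all $a\in(a_i,a_{i+1})$. By (\ref{ode}), $U_a=0$ there. Now (\ref{lag}) gives successively $J=1$, $b=0$, $U_t=0$ and $U=0$. So $u=0$ in $Q_i$. By (\ref{e2}) and (UC), applied from gap to gap, $u\equiv0$.

(c) Put $\varrho=\ell_1/\ell_0=h_2/h_1-1$. Necessity is part (b). Conversely, assume that the values of $\varrho$ at $h^0$ and $h^1$ satisfy $\varrho^1<\varrho^0$. Start the recursion (\ref{rec}) at $i=0$, on the wall, with
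$$
v_0=0,\qquad\sigma_0=\gamma\omega+\theta\omega',
$$
where $\gamma,\theta$ are small real numbers. Propositions \ref{chain} and \ref{first} remain valid with the same proofs. They give moves with $g_0=0$ that change both $\log\ell_0$ and $\log\ell_1$ by $\gamma+O(\gamma^2+\theta^2)$.

Fix a positive $l<\min(h_1^0,h_1^1)$ with $l(2+\varrho^0)<L/2$. For $\theta=0$ and large $n$, the intermediate value theorem gives a move that changes $\log\ell_0$ by exactly $n^{-1}\log(l/h_1^0)$. It changes $\log\varrho$ by $O(n^{-2})$. So $n$ such moves lead from $h^0$ to a configuration with $\ell_0=l$ and $\varrho=\varrho_+=\varrho^0+O(1/n)$. Working backwards, we can likewise reach $h^1$ from a configuration with $\ell_0=l$ and $\varrho=\varrho_-=\varrho^1+O(1/n)$. Fix $n$ so large that $\varrho_-<\varrho_+<\varrho^0+1$.

It remains to lower $\varrho$ from $\varrho_+$ to $\varrho_-$ while keeping $\ell_0=l$. By the implicit function theorem there is a continuous function $\gamma(\theta)$, $0\le\theta\le\theta_0$, with $\gamma(0)=0$, for which the move starts and ends with $\ell_0=l$. This move replaces $\varrho$ by $\Phi(\theta,\varrho)$, where $\Phi$ is continuous and $\Phi(0,\varrho)=\varrho$. By (b) and compactness, $\varrho-\Phi(\theta_0,\varrho)$ has a positive lower bound on $[\varrho_-,\varrho_+]$. Hence finitely many moves with $\theta=\theta_0$, followed by one with a suitable $\theta\in[0,\theta_0]$, end exactly at $\varrho_-$. $\blacksquare$

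{\bf Proof of Theorem \ref{T3}.} Part (a) is Proposition \ref{rest}. In (b) and (c) all functions are taken at $t=T$, where (\ref{schw}) reads $b_a-\frac12b^2=-R$.

(b) We use the classical relation between the Schwarzian derivative and cross-ratios (see \cite{MS}). The solution is smooth across massless particles, so $X$ is smooth on $[a_{i-1},a_{i+2}]$. The function $\psi=J^{-1/2}$ satisfies $\psi_{aa}=\frac12R\psi\ge0$, and therefore lies below its chords. Hence for $a<a'$
$$
X(a')-X(a)=\int_a^{a'}\psi^{-2}\ge\frac{a'-a}{\psi(a)\psi(a')},
\quad\mbox{that is,}\quad
\frac{J(a)J(a')}{(X(a')-X(a))^2}\le\frac1{(a'-a)^2}.
$$
Integrate the last inequality over $a\in(a_{i-1},a_i)$ and $a'\in(a_{i+1},a_{i+2})$. The two sides become the logarithms of the cross-ratio at times $T$ and $0$.

(c) Regard $J$, $R$ and $\nu=b/J$ as functions of $x=X(a)$ on $I=(h_i(T),h_{i+1}(T))$. Then $\nu_x+\frac12\nu^2=-R/J^2$. Moreover $R=\int_0^TJ_t^2dt\ge(J-1)^2/T$. So for $f\in H^1_0(I)$
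$$
\frac1T\int_I(1-J^{-1})^2f^2dx\le\int_I\big(2\nu ff'-\tfrac12\nu^2f^2\big)dx\le2\int_If'^2dx.
$$
We may assume that $\Delta=\ell_i(T)-\ell_i(0)=\int_I(1-J^{-1})\,dx$ is positive. Take $f=\min(1,4\,\mathrm{dist}(x,\partial I)/\Delta)$. Then $\int_If'^2dx=8/\Delta$. The set $\{f<1\}$ has length $\Delta/2$, so $\int_{\{f=1\}}(1-J^{-1})\,dx\ge\Delta/2$. The Cauchy--Schwarz inequality gives $\Delta^2/(4LT)\le16/\Delta$. $\blacksquare$

\section{APPENDIX}

Here we prove the facts on existence and regularity used above. For related results on the free system see \cite{VZ2} and, for $N=1$, \cite{TX}. Regularity in time is obtained by Angenent's parameter argument \cite{An}.

\begin{theorem}\label{free}
Let $m_1,\dots,m_N>0$. Problem (\ref{e1})--(\ref{e4}) has at most one solution. For $g_0=g_1=0$ and $(u^0,h^0)\in H^1_0(\Omega)\times\cH$ it has a solution on $[0,\infty)$. As $t\to\infty$, $\|u(t,\cdot)\|_{H^1}\to0$ and $h(t)$ converges to a point of $\cH$. The solution is piecewise smooth for large $t$, and the pair $z=(h_1',u_x(\cdot,h_1+0))$ satisfies $\|z(\tau+\cdot)\|\to0$ as $\tau\to\infty$.
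\end{theorem}

{\bf Proof.} {\bf Step 1: local existence.} For $y\in(i,i+1)$, $0\le i\le N$, put $w(t,y)=u(t,h_i+\ell_i(y-i))$. Let $\Gamma w=(w(1),\dots,w(N))$. Let $\Pi w$ be the piecewise affine function with these values at $1,\dots,N$ and with zero values at $0$ and $N+1$. Set
$$
H=L^2(0,N+1)\times\R^N,\quad V=H^1_0(0,N+1),\quad D=\{w\in V;\ w\in H^2(i,i+1)\ \forall i\}.
$$
We embed $V$ densely in $H$ by $w\mapsto(w,\Gamma w)$. The free system becomes
\begin{equation}\label{abs}
w_t+A(h)w=B(h,w),\qquad h'=\Gamma w,
\end{equation}
where
\begin{gather*}
A(h)w=\Big(-\frac{w_{yy}}{\ell_i^2},\ \Big\{\frac1{m_i}\Big(\frac{w_y(i-0)}{\ell_{i-1}}-\frac{w_y(i+0)}{\ell_i}\Big)\Big\}_{i=1}^N\Big),\\
B(h,w)=\Big(\frac{(\Pi w-w)w_y}{\ell_i},\ 0\Big).
\end{gather*}
Give $H$ the scalar product with weight $\ell_i$ on $(i,i+1)$ and weight $m_i$ on the $i$-th coordinate of $\R^N$. Then $A(h)$, with domain $D$, is the positive self-adjoint operator associated with the form $\sum\ell_i^{-1}\int_i^{i+1}w_y^2\,dy=\|u_x\|_{L^2}^2$ on $V$. Hence $w\mapsto(w_t+A(h^0)w,w(0))$ is an isomorphism from
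$$
\mathbb E_T=H^1(0,T;H)\cap L^2(0,T;D)\cap C([0,T];V)
$$
onto $L^2(0,T;H)\times V$. Its inverse is bounded uniformly for bounded $T$ and for $h^0$ in compact subsets of $\cH$.

With $h=h^0+\int_0^t\Gamma w$, the map $w\mapsto(A(h^0)-A(h))w+B(h,w)$ takes values in $L^2(0,T;H)$. On bounded subsets of $\mathbb E_T$ its norm and its Lipschitz constant are $O(T^{1/2})$. The contraction principle gives a local solution. It continues as long as $\|w\|_V$ stays bounded and $h$ stays in a compact subset of $\cH$. The same estimate for the difference of two solutions, which has zero boundary values, gives uniqueness for any $g_0,g_1$.

{\bf Step 2: global bounds.} The energy $E=\|u\|_{L^2}^2+\sum m_ih_i'^2$ satisfies $E'=-2\|u_x\|_{L^2}^2\le-cE$ with $c>0$. So on the maximal interval of existence
\begin{equation}\label{int}
\int e^{ct/2}\|u_x\|_{L^2}^2dt<\infty,\qquad\int\big(\|u\|_{L^\infty}+\|u\|_{L^\infty}^2\big)dt<\infty.
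\end{equation}
For $1\le i\le N$ let $\varphi_i(t,\cdot)$ be piecewise affine, equal to $1$ at $h_i$ and to $0$ at the other points $h_0,\dots,h_{N+1}$. Multiplying (\ref{e1}) by $\varphi_i$ and using (\ref{e2}), we get
$$
\frac d{dt}\Big(m_ih_i'+\int_\Omega\varphi_iu\,dx-\log\frac{\ell_i}{\ell_{i-1}}\Big)=\int_\Omega\Big(\frac{u^2}2\partial_x\varphi_i+u\,\partial_t\varphi_i\Big)dx.
$$
Here $|\partial_t\varphi_i|\le\|u\|_{L^\infty}|\partial_x\varphi_i|$ and $\int_\Omega|\partial_x\varphi_i|dx=2$. So the right-hand side is at most $3\|u\|^2_{L^\infty}$ in modulus, and all the quantities $\log(\ell_i/\ell_{i-1})$ are bounded. Since $\sum\ell_i=L$, $h$ stays in a compact subset of $\cH$.

Taking the scalar product of (\ref{abs}) with $w_t$, we now find
$$
\frac d{dt}\|u_x\|_{L^2}^2\le C\big(\|u\|_{L^\infty}+\|u\|^2_{L^\infty}\big)\|u_x\|_{L^2}^2.
$$
By (\ref{int}), $\|u_x(t)\|_{L^2}\le C\|u_x(s)\|_{L^2}$ for $s\le t$. Thus the solution is global. Using (\ref{int}) again, $\|u_x(t)\|_{L^2}\to0$ and $h(t)\to h^\infty\in\cH$.

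{\bf Step 3: analyticity.} In the complexified spaces consider on $[0,2]$ the system
$$
\partial_tw_\zeta+\zeta A(h_\zeta)w_\zeta=\zeta B(h_\zeta,w_\zeta),\qquad h_\zeta'=\zeta\Gamma w_\zeta,
$$
with $\zeta$ near $1$ and initial data $(w^*,h^*)$ near $(0,h^\infty)$. By Step 1, its linearization at $\zeta=1$, $w=0$, $h=h^\infty$ is invertible. The implicit function theorem gives a solution in $\mathbb E_2\times H^1(0,2;\mathbb C^N)$ which is holomorphic in $(\zeta,w^*,h^*)$ for $|\zeta-1|<\rho$. As $w_\zeta=0$ for $w^*=0$, we have $\|w_\zeta\|_{\mathbb E_2}\le C\|w^*\|_V$.

Take $(w^*,h^*)=(w,h)(\tau-1)$ with $\tau$ large. For real $\zeta$, uniqueness gives $(w_\zeta,h_\zeta)(t)=(w,h)(\tau-1+\zeta t)$. So $(w,h)$ extends holomorphically to the disc of radius $\rho$ around each point of $[\tau,\tau+1]$, with $\|w\|_V\le C\|w^*\|_V$. On the discs of radius $\rho/2$, the equation $w_{yy}=\ell_i^2w_t-\ell_i(\Pi w-w)w_y$ gives the same statement with $D$ in place of $V$. By Cauchy's inequalities,
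$$
|z^{(n)}(t)|\le C(2/\rho)^nn!\,\|w(\tau-1)\|_V,\qquad\tau\le t\le\tau+1.
$$
Hence $\|z(\tau+\cdot)\|\le C\|w(\tau-1)\|_V\to0$. Smoothness in $y$ on each closed gap follows by differentiating the equation. $\blacksquare$

\begin{proposition}\label{smooth}
Let $m_1,\dots,m_N\ge0$ and let $(u,h)$ be a solution with $u^0=0$. Then $h\in C^\infty[0,T]$, and $u$ is smooth on $\overline{Q_i}\cap\{0<x<L\}$ for every $i$. It is also smooth across each massless particle, and up to $x=0$ if $g_0=0$.
\end{proposition}

{\bf Proof.} Extend the solution to $t<0$ by the rest state $(0,h^0)$. If $m_i=0$, the Burgers equation holds across $x=h_i(t)$. By interior parabolic regularity, $u$ is smooth for $t\le T$ away from the endpoints and from the massive particles. In particular, the paths of the massless particles are smooth. We discard these particles and assume that the remaining masses, if any, are positive.

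Let $\chi(x)$ be smooth, equal to $1$ near an interval that contains all the paths, and equal to $0$ near both endpoints. If $g_0=0$, take instead $\chi=1$ up to $x=0$. Then $(\chi u,h)$ solves the system with zero boundary values and with a right-hand side $f(t,x)$ in (\ref{e1}). This function is smooth and vanishes for $t\le0$. Extend it smoothly beyond $t=T$.

On $[-1,T]$ consider (\ref{abs}) with initial data $(0,h^0)$ and with the source $f(t-s,h_i+\ell_i(y-i))$. This is an equation of class $C^\infty$ in the parameter $s$ and in the unknown $(w,h)$, taken in the spaces used above. At $s=0$ its linearization in $(w,h)$ is invertible: the contraction argument of Step 1 solves the linearized system on successive short intervals. By the implicit function theorem, the solution is a smooth function of $s$ near $0$. By local uniqueness, for small $s\ge0$ it equals $(w,h)(t-s)$. Hence $h$ is smooth and all time derivatives of $w$ belong to $L^2(-1,T;D)$. The equation then gives smoothness in $y$ on each closed gap. $\blacksquare$

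\end{document}
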